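# Regular Programs of Morse Index $k$ Become Partly Convex with $2k+1$ Frozen Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program is partly convex if fixing some of its variables leaves a convex program. We study smooth inequality-constrained programs that are regular: the feasible set is compact and every Fritz John point is a nondegenerate Karush–Kuhn–Tucker point. Let $k$ be the largest Morse index of these points. We prove that a diffeomorphism of the space, a scalar rescaling of the constraints, and a modification away from the feasible set turn such a program into a partly convex one with at most $2k+1$ frozen variables. The interior is preserved, and the bound does not depend on the number of variables or constraints. At least $k$ variables must always be frozen, and for every $k$ some regular program needs $2k+1$.

For regular programs this answers a question of Zlobec and characterizes global optimality by a smooth multiplier function of at most $2k+1$ variables. We apply it to Zermelo's problem with piecewise constant steering. The result is an existence theorem and does not provide an algorithm.

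**Mathematics Subject Classifications (2020).** 90C26, 90C30, 90C46, 58E05.

**Key words:** Partly convex program, change of variables, Morse index, saddle point, Zermelo's navigation problem.

## 1. Introduction

This paper concerns the program

$$(P)\qquad \operatorname{Min}\ f(z)\quad\text{s.t.}\quad f^i(z)\leqslant 0,\quad i\in\mathcal P=\{1,\dots,m\},$$

whose functions are smooth ($C^\infty$) on $R^N$. Write $z=(x,\theta)\in R^n\times R^p$. Following Zlobec [15], we call $(P)$ a *partly convex program* (PCP) with $p$ *frozen variables* if all its functions are convex in $x$ for each fixed $\theta$.

In a PCP, global search is needed only over $\theta$. Under a hypothesis called cooperation, global optimality is equivalent to a saddle-point inequality whose multipliers are functions of $\theta$ [15]. Liu and Floudas [11] showed how to rewrite a program with $C^2$ data as a PCP by doubling the variables and imposing $x=\theta$. This freezes $N$ variables and leaves a feasible set with no interior. The paper [15] ends by raising the question of an interior-preserving transformation, which would carry its theory over to general nonlinear programs. Since one can always freeze everything, the substance of the question is how few frozen variables such a transformation needs.

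We answer this for regular programs, a generic class of programs with compact feasible sets. Let $k$ be the largest number of directions of negative curvature at a Karush–Kuhn–Tucker (KKT) point. Then *the least number of frozen variables lies between $k$ and $2k+1$*, and neither bound can be improved. The sizes $N$ and $m$, the number of local minima, and the curvature away from the KKT points do not enter. For instance, a regular program whose KKT points are local minima and saddles of index one needs at most three frozen variables.

The theorem is stated in Section 2, and the upper bound is proved in three stages. In Section 3 we construct a descent flow whose attractor lies in a $(2k+1)$-dimensional plane. In Section 4 we make the program convex across that plane in a thin neighbourhood of the attractor, which we call a core. In Section 5 the rest of the feasible set is pressed into a thin layer around the core, where it inherits the core's convexity. The lower bounds are in Section 6, the optimality condition in Section 7, and the navigation problem in Section 8.

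The bounds on frozen variables (Theorems 2.3, 6.2 and 6.3) and the passage from a core to a PCP (Theorem 5.2) are, as far as we know, new. The closest results we know concern the case in which nothing is frozen. Grüne, Sontag and Wirth [6], Kvalheim [9], and Boumal, Criscitiello and Rebjock [2] give global normal forms for certain unconstrained functions whose critical points are all minimizers. Chandrasekaran et al. [3] give a topological criterion for a program to have a convex reformulation. Here saddle points and nonglobal minima are allowed.

Several ingredients are classical. Normal forms, indices and descent flows for programs come from the Morse theory of Jongen, Jonker and Twilt [8]. The number $2k+1$ arises as in Whitney's embedding theorem [7]. That a high-dimensional neighbourhood of a $k$-complex splits off a disc is familiar from the theory of thickenings [14], where there is no objective or constraint to be made convex. Rescaling constraints to convexify a Lagrangian is also an established device (see, e.g., [10]).

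## 2. Regular Programs and Their Transforms

Let $Z$ be the feasible set of $(P)$, and let $Z^\circ=\{z: f^i(z)<0,\ i\in\mathcal P\}$. A vector $d$ is *improving* at $z\in Z$ if $f$ and all active constraints have negative derivatives along $d$. The improving vectors at $z$ form a convex set, and each remains improving at nearby feasible points. Improving vector fields can therefore be patched by partitions of unity.

By Gordan's theorem, $z\in Z$ has no improving vector exactly when it is a *Fritz John point*, that is,

$$u_0\nabla f(z)+\sum_{i\ \mathrm{active}}u_i\nabla f^i(z)=0\tag{2.1}$$

for nonnegative multipliers, not all zero. Such a point is a *nondegenerate KKT point* if:

- the active gradients are linearly independent, so that we may take $u_0=1$;
- the multipliers of the active constraints are positive;
- the Hessian of $f+\sum u_if^i$ is nonsingular on the subspace orthogonal to the active gradients.

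The number of negative eigenvalues on that subspace is the *index* of the point.

DEFINITION 2.1. The program $(P)$ is *regular* if $Z$ is nonempty and compact and every Fritz John point is a nondegenerate KKT point. The largest index of these points is the *index of* $(P)$.

DEFINITION 2.2. A program $(\tilde P)$, with smooth functions $\tilde f,\tilde f^i$ on $R^N$ and feasible set $\tilde Z$, is a *transform* of $(P)$ if $\tilde Z=\phi^{-1}(Z)$ and

$$\tilde f=f\circ\phi,\qquad \tilde f^i=\sigma\circ f^i\circ\phi,\quad i\in\mathcal P,$$

in a neighbourhood of $\tilde Z$. Here $\phi$ is a diffeomorphism of $R^N$, and $\sigma:R\to R$ is smooth, convex and nondecreasing, with $\sigma(0)=0$ and $\sigma'(0)=1$. We denote by $\operatorname{fr}(P)$ the least number of frozen variables in a partly convex transform of $(P)$.

Since $\sigma(s)$ has the sign of $s$, the map $\phi$ matches the strictly feasible points of the two programs. It also matches their objective values, active sets, local and global minima, and KKT points, together with multipliers and indices.

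THEOREM 2.3. *Every regular program $(P)$ of index $k$ satisfies*

$$k\leqslant \operatorname{fr}(P)\leqslant 2k+1 .$$

*For every $k\geqslant0$, each of the two bounds is attained by a regular program of index $k$.*

To see that regularity is generic, consider the perturbations

$$(P_{b,c})\qquad \operatorname{Min}\ f(z)+c\cdot z\quad\text{s.t.}\quad f^i(z)\leqslant b_i,\quad i\in\mathcal P .$$

By Sard's theorem, for almost every $b$ the active gradients are everywhere independent. For almost every $c$, the objective is then a Morse function on each manifold $\{f^i=b_i,\ i\in I\}$, and none of its critical points lies on a smaller manifold of this kind (see [5, 13]). Hence, for almost every $(b,c)$, the program $(P_{b,c})$ is regular provided that its feasible set is nonempty and compact.

COROLLARY 2.4. *Let $\{z:f^i(z)\leqslant\varepsilon,\ i\in\mathcal P\}$ be compact for some $\varepsilon>0$. Suppose that, at every Fritz John point and for all multipliers in (2.1), the Hessian of $u_0f+\sum u_if^i$ has at most $k$ nonpositive eigenvalues. Then, for almost every sufficiently small $(b,c)$, either $(P_{b,c})$ is infeasible or $\operatorname{fr}(P_{b,c})\leqslant2k+1$.*

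*Proof.* By Theorem 2.3 it suffices to exclude KKT points of index greater than $k$ along a sequence $(b,c)\to0$. Normalize their multipliers, including $u_0$, to have sum one. A subsequence converges to a solution of (2.1) whose Hessian has more than $k$ nonpositive eigenvalues, contrary to the hypothesis. ■

The next example shows how much a nonlinear change of variables can gain.

EXAMPLE 2.5. For arbitrary vectors $a_i\in R^N$, minimize $c\cdot z$ subject to

$$|z|^2\leqslant b_0,\qquad |z|^2-2z_i^2+a_i\cdot z\leqslant b_i,\quad i=1,\dots,N.$$

Suppose that all these functions are convex along a subspace with orthogonal projection $\Pi$. Then $\Pi_{ii}\leqslant\frac12$ for every $i$, so the subspace has dimension at most $N/2$. A linear change of variables therefore leaves at least $N/2$ variables frozen.

On the other hand, the Hessian of the Lagrangian is diagonal with entries $2(\bar u-2u_i)$, where $\bar u$ is the sum of the constraint multipliers. At most one entry is negative. Thus $\operatorname{fr}(P)\leqslant3$ for almost every $(b,c)$ for which the program is feasible. ■

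## 3. Flattening the Descent Flow

We start from a variant of the Morse lemma for programs [8].

LEMMA 3.1. *Let $\bar z$ be a nondegenerate KKT point of index $j$, with active constraints $f^1,\dots,f^a$. There are local coordinates $(y,v,w)\in R^a\times R^{N-a-j}\times R^j$, centred at $\bar z$, in which*

$$f=f(\bar z)+\sum_i y_i+q,\qquad f^i=-\mu_is_i,\quad i=1,\dots,a,$$

*where $q=|v|^2-|w|^2$, $s_i=y_i-q$, and the functions $\mu_i$ are smooth and positive.*

*Proof.* Complete $r_i=-f^i$ to coordinates $(r,t)$. Then $f(r,t)=f(0,t)+\sum r_i\nu_i(r,t)$, where $\nu_i$ is smooth and $\nu_i(0)=u_i>0$. By the Morse lemma we may choose $t=(v,w)$ so that $f(0,t)=f(\bar z)+(a+1)q$. Put $y_i=r_i\nu_i+q$. ■

The upper bound in Theorem 2.3 is trivial if $N\leqslant2k+1$. In this section and the next, $(P)$ is therefore regular of index $k$, with $p=2k+1$ and $n=N-p\geqslant1$. We call $\{x=0\}$ *the plane* and identify it with $R^p$. We write $YF$ for the derivative of a function $F$ along a vector field $Y$. We also fix a smooth nonincreasing function $\chi$ that equals $1$ near $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $|\chi'|\leqslant2$.

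In the coordinates of Lemma 3.1, define the *model field* by

$$\dot y_i=-y_i+\tfrac12\bar y,\qquad \dot v=-v,\qquad \dot w=Nw,$$

where $\bar y$ is the mean of the $y_i$.

LEMMA 3.2. *There is an orthogonal change from $(y,v,w)$ to coordinates $(x,\theta)$ such that the $w$-space lies in the plane and, on a small open ball about $\bar z$:*

(a) *the model field has the form $(-x,Y_0(\theta))$ and is improving at every feasible point other than $\bar z$;*

(b) $x\cdot\nabla_xf\geqslant0$;

(c) *the maps $(x,\theta)\mapsto(\tau x,\theta)$, $0\leqslant\tau\leqslant1$, preserve $Z$ and $Z^\circ$.*

*Proof.* Feasibility means $s_i\geqslant0$ for all $i$. Along the model field,

$$\dot f=-\tfrac12\sum_i s_i-\left(2+\tfrac a2\right)|v|^2-\left(2N-\tfrac a2\right)|w|^2 .$$

Where $s_i=0$, we have

$$\dot s_i=\tfrac12\bar s+\tfrac32|v|^2+\left(2N+\tfrac12\right)|w|^2,$$

with $\bar s$ the mean of $s_1,\dots,s_a$. So the field is improving away from $\bar z$.

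Take the $x$-space to be $E_y\oplus E_v$. Here $E_v$ is a coordinate subspace of the $v$-space, and $E_y$ consists of the vectors $y$ that have sum zero and are supported on a chosen set of indices. Every dimension up to $N-j-1$ occurs in this way, and $n\leqslant N-j-1$. Take the orthogonal complement as the $\theta$-space.

The model field is a symmetric linear map equal to $-I$ on the $x$-space, which proves (a). The expression in (b) is twice the squared length of the $E_v$-component. Finally, replacing $x$ by $\tau x$ replaces each $y_i$ by a convex combination of $y_1,\dots,y_a$ and does not increase $q$. Hence $\min_is_i$ does not decrease, which proves (c). ■

By (a) and compactness, there are finitely many KKT points. Number them $z_1,\dots,z_J$ in order of nondecreasing $f$.

We now use the disc theorem [7, Chapter 8]: for $N\geqslant2$, two orientation-preserving embeddings of a finite disjoint union of closed $N$-balls into $R^N$ differ by a diffeomorphism of $R^N$. The orientation of each chart can be corrected by reversing $x_1$. We may thus assume that $z_l=(0,\theta_l)$ and that the coordinates of Lemma 3.2 at $z_l$ are $(x,\theta-\theta_l)$.

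A *descent field* is a smooth compactly supported field $Y$ that equals the model field near each $z_l$ and is improving at every other feasible point. Such fields exist by a partition of unity. For $t>0$, the flow $\Phi_t$ of $Y$ maps $Z\setminus\{z_1,\dots,z_J\}$ into $Z^\circ$. Put

$$D_l=\{z:\Phi_t(z)\to z_l\text{ as }t\to-\infty\},\qquad S_l=D_1\cup\dots\cup D_l .$$

The set $D_l$ is swept out by the forward orbits of a small disc in the $w$-space at $z_l$. It is an injectively immersed copy of $R^j$, where $j\leqslant k$ is the index of $z_l$, and it lies in $Z^\circ\cup\{z_l\}$.

LEMMA 3.3. *Each $S_l$ is compact. Let $Z_c=Z\cap\{f\leqslant c\}$, where $c<f(z_{l+1})$ if $l<J$ and $c$ is arbitrary if $l=J$. Then every neighbourhood of $S_l$ contains $\Phi_t(Z_c)$ for all large $t$.*

*Proof.* The compact sets $\Phi_t(Z_c)$ decrease with $t$. A point of their intersection has its whole backward orbit in $Z_c$. Since $f$ is monotone on this orbit, its limit set as $t\to-\infty$ consists of KKT points. That set is connected, so it is a single point $z_i$ with $i\leqslant l$. Thus the intersection lies in $S_l$, which proves the second assertion.

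Outside a small closed disc, $D_l$ consists of forward orbits of a sphere on which $f<f(z_l)$. These approach $S_{l-1}$ uniformly, so compactness follows by induction. ■

Call an open set $O$ *flat* if $Y=(-x,Y_0(\theta))$ on $O$, for some compactly supported field $Y_0$ on $R^p$, and if the maps of Lemma 3.2(c) preserve $O$, $O\cap Z$ and $O\cap Z^\circ$.

THEOREM 3.4. *After a diffeomorphism of $R^N$ that is the identity near the KKT points, there is a descent field for which $S_J$ lies in the plane and has a flat neighbourhood.*

*Proof.* First suppose that $S_l$ lies in the plane, and let $Y_0(\theta)$ be the $\theta$-component of $Y(0,\theta)$. The field $(-x,Y_0(\theta))$ agrees with $Y$ on $S_l$ and near the KKT points. We can therefore patch it into $Y$ near $S_l$, obtaining a descent field with the same $D_1,\dots,D_l$. Cover $S_l$ by small balls centred on $S_l$, each contained in $Z^\circ$ or in a ball of Lemma 3.2. Their union is flat.

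It remains to put the sets $D_l$ into the plane one at a time. Assume that $S=S_{l-1}$ lies in the plane and has a flat neighbourhood $O$. If $z_l$ has index $j=0$, there is nothing to do. Otherwise use polar coordinates $w=\delta e^{Nt}\omega$ on $R^j$, with $|\omega|=1$ and $\delta$ small, and parametrize $D_l$ by

$$\Delta(t,\omega)=\Phi_t(z_l+\delta\omega).$$

On the *initial disc* $t\leqslant0$, this is the map $w\mapsto z_l+w$. We shall replace $\Delta$ by a map that is a graph over the plane.

We repeatedly use the following case of Sard's theorem.

(G) *If a smooth system of $p$ equations in fewer than $p$ unknowns depends on parameters, and its derivative with respect to the parameters is onto, then it has no solution for almost every value of the parameters.*

*Step 1: bringing the tail into the plane.* Outside the balls of Lemma 3.2, $Yf$ is bounded away from zero on $Z$. Choose $\varepsilon>0$ so small that the $\varepsilon$-neighbourhood $S^\varepsilon$ of $S$ lies in $O$ and misses both the initial disc and $z_l,\dots,z_J$, and so that

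$$Yf<-2\varepsilon|\nabla f|\quad\text{at all feasible points outside those balls.}\tag{3.1}$$

Choose $c$ with $\max_\omega f(\Delta(0,\omega))<c<f(z_l)$. The open set $G=Z^\circ\cap\{f<c\}$ is forward invariant. By Lemma 3.3, $\Phi_T(G)\subset S^\varepsilon$ for some $T>1$.

Write $\Delta(T,\omega)=(\xi(\omega),\eta_0(\omega))$, and put $\eta(\omega)=\eta_0(\omega)+A\omega+b$, with a small matrix $A$ and a small vector $b$. Then $(\xi,\eta)$ takes values in $\Phi_T(G)$. Let $\Psi_t$ be the flow of $Y_0$. By (G), we can choose $(A,b)$ so that:

1. $\eta(\omega)\notin S$ for every $\omega$;
2. $\Psi_t\eta(\omega)\neq\eta(\omega')$ for all real $t$ and all $\omega\neq\omega'$;
3. $d\eta(\dot\omega)$ is not a multiple of $Y_0(\eta(\omega))$ for any unit tangent vector $\dot\omega$ at $\omega$.

Indeed, a failure involves at most $j-1+k$, $2j-1$ and $2j-2$ unknowns, respectively. The derivative in $(A,b)$ is onto because an affine map can be given independent values at two points, or an independent value and derivative at one point. Define

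$$\Delta'(T+t,\omega)=\begin{cases}\Phi_t\big(\xi(\omega),\ \eta_0(\omega)+\chi(-t)(A\omega+b)\big),&t\leqslant0,\\[2pt] \big(\chi(t)e^{-t}\xi(\omega),\ \Psi_t\eta(\omega)\big),&t\geqslant0.\end{cases}$$

This map is smooth and agrees with $\Delta$ up to time $T-1$. We claim that, away from $w=0$,

$$\Delta'\in Z^\circ\quad\text{and}\quad\partial_t(f\circ\Delta')<0.\tag{3.2}$$

Up to time $T$ this holds because $(A,b)$ is small. For $t\geqslant0$, the trajectory $(e^{-t}\xi,\Psi_t\eta)$ of $Y$ stays in $Z^\circ\cap S^\varepsilon$. By flatness, so does $\Delta'(T+t,\omega)$. This is never a KKT point, by condition 1 and the invariance of $S$. Its velocity is

$$Y(\Delta')+\big(\chi'(t)e^{-t}\xi,\,0\big).$$

The second term is a nonpositive multiple of the $x$-component of $\Delta'$, and its length is at most $2\varepsilon$. So (3.2) follows from Lemma 3.2(b) inside the balls and from (3.1) outside them.

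From time $T+1$ on, the curves $\Delta'(\cdot,\omega)$ are trajectories of $Y$ in the plane. They avoid $S$ and, by Lemma 3.3, tend to it uniformly. By conditions 2 and 3 and by (3.2), this *tail* of $\Delta'$ is an injective immersion. It is disjoint from the initial disc.

*Step 2: removing the remaining crossings.* Let $\psi\geqslant0$ be a smooth function on $R^j$ that is positive exactly on the shell $0<t<T+1$. Add $\psi(w)(A'w+b')$ to the $\theta$-component of $\Delta'$, and call the new component $\vartheta$. For small $(A',b')$, property (3.2) persists.

By (G), we can exclude each of the following at all points with $\psi(w)>0$:

- $\vartheta(w)=\vartheta(w')$ for some $w'\neq w$;
- $\vartheta(w)\in S\cup\{\theta_1,\dots,\theta_J\}$;
- $d\vartheta_w$ annihilates a unit vector.

These systems have at most $2j$, $j+k$ and $2j-1$ unknowns, all fewer than $p=2k+1$. Where $\psi=0$, neither the map nor its derivative has changed. Hence $\vartheta:R^j\to R^p\setminus S$ is an injective immersion. It is proper because the tail tends to $S$, so it is a closed embedding.

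*Step 3: changing the field and the coordinates.* Let $C$ be the image of the closed shell under the modified $\Delta'$. It is a compact subset of $Z^\circ$ that misses $S$ and the KKT points. The field $\partial_t\Delta'$ along $\Delta'(R^j)$ is improving on $C$ and equals $Y$ elsewhere. Extend it to a small neighbourhood of $C$ and patch it into $Y$. For the resulting descent field, $D_l=\Delta'(R^j)$, while $D_1,\dots,D_{l-1}$ are unchanged.

The $x$-component of $\Delta'$ vanishes off the shell. Since $\vartheta$ is a closed embedding, this component equals $g\circ\vartheta$ for a smooth $g:R^p\to R^n$ that vanishes near $S$ and near every $\theta_i$. The shear $(x,\theta)\mapsto(x-g(\theta),\theta)$ carries $D_l$ into the plane. It is the identity near $S$ and near the KKT points, so the induction is complete. ■

## 4. Cores

The *slices* of a set $A\subset R^n\times R^p$ are its intersections with the sets $\{\theta=\text{const}\}$.

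DEFINITION 4.1. Let $\gamma(x,\theta)=|x|^2+\gamma_0(\theta)$, with $\gamma_0$ smooth. The set $U=\{\gamma\leqslant0\}$ is a *core* of a program if:

(C1) $\gamma<0$ at every Fritz John point;

(C2) at every feasible point with $\gamma=0$, some improving vector $d$ satisfies $\nabla\gamma\cdot d<0$;

(C3) on every slice of $U$ that meets $Z$, the Hessian $\nabla_x^2f$ is positive definite, and so is $\nabla^2_xf^i$ wherever $f^i\geqslant0$.

THEOREM 4.2. *A regular program of index $k$ with $N>2k+1$ has a core with $p=2k+1$, after a diffeomorphism of $R^N$ and a rescaling of its constraints by $\sigma_0(s)=(e^{\mu s}-1)/\mu$ for some $\mu>0$.*

*Proof.* Take the field $Y$, the set $S=S_J$ and its flat neighbourhood $O$ from Theorem 3.4.

*Step 1: a Lyapunov function.* Let $W\subset O$ be a compact neighbourhood of $S$ in the plane. Choose a smooth $b\geqslant0$ on $R^N$ that vanishes near $S$, is positive on $R^p\setminus\operatorname{int}W$, and is constant outside a compact set. By Lemma 3.3, $b\circ\Phi_T=0$ on $Z$ for some $T>0$. The function

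$$\beta(z)=\int_0^Te^tb(\Phi_tz)\,dt$$

vanishes on $S$. Integration by parts gives $Y\beta=-b-\beta\leqslant-\beta$ on $Z$.

After multiplying $b$ by a large constant, the function $h(\theta)=\beta(0,\theta)-1$ is positive off $W$. Put

$$\gamma=|x|^2+\varepsilon^2h(\theta).$$

On $U=\{\gamma\leqslant0\}$ we have $\theta\in W$ and $|x|\leqslant\varepsilon$. If $(x,\theta)\in O\cap Z$, then $(0,\theta)\in O\cap Z$ by flatness. Therefore

$$Y\gamma\leqslant-2|x|^2-\varepsilon^2(h+1)\leqslant-\gamma-\varepsilon^2\quad\text{on }O\cap Z.\tag{4.1}$$

*Step 2: bending the slices.* At a KKT point, the vectors of the $x$-space orthogonal to the active gradients form the space $E_v$. By Lemma 3.1, the Hessian of the Lagrangian is positive definite on $E_v$. Rescaling by $\sigma_0$ adds $\mu\sum u_i\nabla f^i(\nabla f^i)^{\mathsf T}$ to this Hessian. For large $\mu$, its restriction $H$ to the whole $x$-space is thus positive definite, at every KKT point. From now on $f^i$ denotes the rescaled constraint.

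For a quadratic map $B:R^n\to R^N$, the function $x\mapsto F((x,\theta)+\frac12B(x))$ has at $x=0$ the Hessian form

$$\nabla_x^2F+\nabla F\cdot B.\tag{4.2}$$

At each feasible point of the plane we can choose $B$ so that (4.2) is positive definite for $f$ and all active constraints:

- If the point has an improving vector $d$, take $B(x)=-C|x|^2d$ with $C$ large.
- At a KKT point, use the independence of the active gradients to make (4.2) equal to $H/(1+\sum u_i)$ for each active constraint. The gradient of the Lagrangian vanishes, so the form for $f$ is then also $H/(1+\sum u_i)$.

The requirement is convex in $B$ and persists at nearby feasible points. A partition of unity therefore gives a suitable family $B_\theta$, smooth and compactly supported in $\theta$. Put

$$\kappa(x,\theta)=(x,\theta)+\tfrac12\chi(|x|/\delta)B_\theta(x).$$

Since $\|D\kappa-I\|=O(\delta)$, this is a diffeomorphism for small $\delta$. It does not depend on $\varepsilon$.

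*Step 3: verification.* We claim that, for small $\varepsilon$, the set $U$ is a core of the program with functions $f\circ\kappa$ and $f^i\circ\kappa$. Condition (C1) holds because $\kappa$ fixes the plane and $\gamma=-\varepsilon^2$ on $S$.

The map $\kappa^{-1}-\mathrm{id}$ vanishes to second order on the plane. Hence

$$\gamma\circ\kappa^{-1}-\gamma=R_3+\varepsilon^2R_2,$$

where $R_\nu$ is smooth, independent of $\varepsilon$, and vanishes to order $\nu$ on the plane. In $O$ the field $Y$ is tangent to the plane, so $YR_\nu$ vanishes to the same order. The set $\kappa(\{\gamma=0\})$ lies within a constant multiple of $\varepsilon$ of $W$. At its points in $Z$, inequality (4.1) therefore gives

$$Y(\gamma\circ\kappa^{-1})\leqslant-\varepsilon^2+C'\varepsilon^3<0$$

for a constant $C'$ and small $\varepsilon$. This is (C2) in the old coordinates.

If (C3) failed along a sequence $\varepsilon\to0$, the offending points would accumulate at a feasible point of the plane. At that point the objective or an active constraint would have an $x$-Hessian that is not positive definite. This contradicts Step 2. ■

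## 5. From a Core to a Partly Convex Program

Regularity is not needed in this section.

LEMMA 5.1. *Let $A$ be a compact set with convex slices, and let $V\supset A$ be open. There is a smooth function $g$ on $R^N$, convex in $x$, with $g<-1$ on $A$ and $g>1$ off $V$.*

*Proof.* Fix $\theta_0$. Choose a smooth convex function $g_0(x)$ that is less than $-1$ on the slice of $A$ at $\theta_0$, and for which $\{g_0\leqslant1\}$ is a compact subset of the slice of $V$. If the slice of $A$ is empty, take $g_0=2$. Otherwise mollify a large multiple of the distance to that slice, and subtract $2$. Both properties persist for $\theta$ near $\theta_0$. Now use a partition of unity in $\theta$. ■

THEOREM 5.2. *A smooth program with a nonempty compact feasible set $Z$ and a core has a transform that is partly convex for the same splitting. Outside a compact set, the transform satisfies $\tilde f>\max_Zf$ and $\tilde f^i>0$ for all $i$.*

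*Proof. Step 1: an ascent flow.* Let $Z^+=Z\cap\{\gamma\geqslant0\}$. By (C1) and (C2), each point of $Z^+$ has a vector $d$ along which $f$ and the active constraints have positive derivatives, as does $\gamma$ if $\gamma=0$ there. Take a small ball about the point on which these inequalities persist. Require also that the inactive constraints, and $\gamma$ if it is positive at the centre, stay away from zero on the ball.

Cover $Z^+$ by finitely many of these balls, with union $\Omega$. Put $X=\sum\psi_\nu d_\nu$, where $\psi_\nu\geqslant0$ is smooth and positive exactly on the $\nu$th ball. For some $\alpha>0$ we have, on $\Omega$,

$$Xf>0,\qquad Xf^i>0\ \text{ where }f^i\geqslant-\alpha,\qquad X\gamma>0\ \text{ where }\gamma\leqslant\alpha.\tag{5.1}$$

The flow $\Lambda_t$ of $X$ preserves $\Omega$. A backward trajectory from $Z^+$ stays feasible while $\gamma\geqslant0$, and $f$ decreases along it at a rate bounded away from zero. Hence there is $T>0$ such that every such trajectory reaches $\{\gamma=0\}$ in time less than $T$.

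The set $A=U\cap Z$ has convex slices. Indeed, by (C3), no $f^i$ can have a positive maximum inside a segment that joins two points of a slice of $A$. By compactness, after decreasing $\alpha$, there is a bounded open set $V\supset A$ such that:

- $\bar V\cap\{\gamma\geqslant0\}\subset\Omega$;
- on $\bar V$, the Hessian $\nabla_x^2f$ is positive definite, and so is $\nabla_x^2f^i$ wherever $f^i\geqslant-\alpha$.

Let $g$ be given by Lemma 5.1 for $A$ and $V$.

For $F=f$ or $F=f^i$, put $\hat F(z,r)=F(\Lambda_rz)$. Let $\Sigma_F$ be the compact set of pairs with $z\in\bar V$, $\gamma(z)\geqslant0$ and $0\leqslant r\leqslant T$, subject also to $\hat F\geqslant-\alpha$ when $F$ is a constraint. By (5.1), there are constants $c,C>0$ such that

$$\hat F_r\geqslant c,\qquad\|\nabla^2\hat F\|\leqslant C\qquad\text{on every }\Sigma_F.\tag{5.2}$$

The Hessian $\nabla^2_x\hat F$ is positive definite on $\Sigma_F\cap\{r=0\}$. By compactness it is positive definite on $\Sigma_F\cap\{r\leqslant r_0\}$ for some $r_0>0$.

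*Step 2: the diffeomorphism.* Put $K=C/c$. Let $\zeta(s)=e^s\zeta_0(s)$, where $\zeta_0\geqslant0$ is smooth and convex and vanishes exactly for $s\leqslant0$. Then $\zeta''\geqslant\zeta'\geqslant\zeta$. Define $\rho=-K^{-1}\log(1-\zeta)$ up to the point $s_0$ at which $\rho(s_0)=T$. Differentiation gives

$$\rho'\geqslant\rho,\qquad\rho''\geqslant\rho'+K\rho'^2\qquad\text{for }s\leqslant s_0.\tag{5.3}$$

Continue $\rho$ as a smooth nondecreasing function that is constant beyond $s_0+1$. For $\lambda>(s_0+1)/\alpha$, put

$$r(z)=\rho(\lambda\gamma(z)),\qquad\phi(z)=\Lambda_{r(z)}(z).$$

By (5.1), $Xr\geqslant0$. Therefore $\det D\phi=(1+Xr)\det D\Lambda_r>0$. Since $\phi$ is the identity outside a compact set, it is a proper local diffeomorphism, and hence a diffeomorphism of $R^N$. It is also the identity on $U$.

We claim that

$$\tilde Z:=\phi^{-1}(Z)\subset Z\cap\{\lambda\gamma<s_0\}.\tag{5.4}$$

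Points of $Z\cap U$ are their own preimages. Any other point of $Z$ is $\Lambda_t(z_0)$, where $\gamma(z_0)=0$, $0<t<T$, and the arc from $z_0$ is feasible. Choose $s\in[0,t]$ with $s+r(\Lambda_sz_0)=t$. The preimage of the point is then $\Lambda_sz_0$, which is feasible and has $r<T$. This proves (5.4).

Consequently, for large $\lambda$, the set $\tilde Z$ lies in the interior of

$$Q=\{g\leqslant0\}\cap\{\lambda\gamma\leqslant s_0\}.$$

This is a compact subset of $V$ with convex slices.

*Step 3: convexity on $Q$.* Let $z\in Q$, and let $F$ be $f$ or a constraint with $F(\phi(z))\geqslant-\alpha$. We show that $\nabla_x^2(F\circ\phi)(z)$ is positive definite.

If $\gamma(z)\leqslant0$, then $\phi$ agrees with the identity to infinite order at $z$, and the choice of $V$ gives the result. Otherwise $(z,r(z))\in\Sigma_F$. For a unit vector $d$ of the $x$-space, put $\tau=\lambda\nabla_x\gamma\cdot d$. Then

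$$\partial_d^2(F\circ\phi)=\hat F_{dd}+2\hat F_{dr}\,\rho'\tau+\hat F_{rr}\,\rho'^2\tau^2+\hat F_r\,(\rho''\tau^2+2\lambda\rho').$$

By (5.2), (5.3) and $cK=C$, for $\lambda\geqslant C^2/c^2$ we obtain

$$\partial_d^2(F\circ\phi)\geqslant\hat F_{dd}+\rho'\,(c\tau^2-2C|\tau|+2c\lambda)\geqslant\hat F_{dd}+c\lambda r .$$

The right side is positive if $r\leqslant r_0$. It is also positive if $r>r_0$, once $c\lambda r_0>C$. Fix a $\lambda$ that meets all these requirements.

Let $\sigma_1$ be smooth, convex and nondecreasing, constant on $(-\infty,-\alpha]$, and equal to the identity near $[0,\infty)$. The functions $G^0=f\circ\phi$ and $G^i=\sigma_1\circ f^i\circ\phi$ are then convex on the slices of $Q$. In particular, $\tilde Z$ has convex slices.

*Step 4: extension to $R^N$.* Apply Lemma 5.1 to $\tilde Z\subset\operatorname{int}Q$, obtaining a function $\tilde g$. Let $M>1+\max_i\max_Q|G^i|$. Let $\operatorname{smax}(s,t)$ be a mollification of $\max(s,t)$ by a symmetric kernel of small support. It is smooth, convex, nondecreasing in each argument and at least $\max(s,t)$, with equality when $|s-t|\geqslant1$.

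Replace each $G^i$, $i=0,\dots,m$, by $\operatorname{smax}(G^i,M\tilde g)$ on $Q$ and by $M\tilde g$ elsewhere. The two formulas agree on $Q\cap\{\tilde g>1\}$, so the new functions are smooth on $R^N$ and convex in $x$. They equal $G^i$ on the neighbourhood $\{\tilde g<-1\}$ of $\tilde Z$. They are at least $G^i$ on $Q$ and exceed $M$ off $Q$. The new feasible set is therefore exactly $\tilde Z$. ■

Theorems 4.2 and 5.2 prove the upper bound in Theorem 2.3, with $\sigma=\sigma_1\circ\sigma_0$.

*Remark.* The construction starts from the KKT points and their descending discs. It shows which partly convex forms exist, but it is not a method for finding those points.

## 6. How Many Variables Must Be Frozen

The first two results allow much more general transformations than Definition 2.2.

THEOREM 6.1. *Let $(P)$ be regular of index $k$. Suppose that a PCP with continuous data, in any number of variables, has a feasible set $\tilde Z$ that is mapped onto $Z$ by a homeomorphism $\phi$ with $\tilde f=f\circ\phi$. Then this PCP has at least $k$ frozen variables.*

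*Proof.* Let $k\geqslant1$, and use Lemma 3.1 at a KKT point $\bar z$ of index $k$. Take a closed ball $B$ about $\phi^{-1}(\bar z)$ such that $\phi(B\cap\tilde Z)$ lies in the chart. The set

$$A=B\cap\tilde Z\cap\{\tilde f\leqslant f(\bar z)-\delta\}$$

is compact and has convex slices.

Since $f-f(\bar z)=\sum s_i+(a+1)q$, we have $w\neq0$ on $\phi(A)$. For small $\delta>0$, the set $\phi(A)$ contains the sphere $\{s=0,\ v=0,\ (a+1)|w|^2=\delta\}$. Thus $A$ retracts onto a $(k-1)$-sphere, and its reduced Čech cohomology in degree $k-1$ is nonzero.

By the Vietoris–Begle theorem [12], a continuous surjection of compact metric spaces with contractible fibres induces isomorphisms in Čech cohomology. So the projection of $A$ to $R^p$ also has nonzero reduced cohomology in degree $k-1$. A nonempty compact subset of $R^p$ has none in degrees $p$ and above. Hence $p\geqslant k$. ■

The bound is attained by minimizing $|x|^2-|\theta|^2$ subject to $|x|^2\leqslant1$ and $\theta_i^2\leqslant1$, $i=1,\dots,k$. This is a regular PCP of index $k$.

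The factor two in the upper bound is needed in every dimension in which it can occur. Our proof adapts the obstruction for products of free groups due to Bestvina, Kapovich and Kleiner [1].

THEOREM 6.2. *For all $k\geqslant1$ and $N\geqslant2k$ there is a regular program of index $k$ in $R^N$ whose feasible set is not homeomorphic to that of any PCP with fewer than $2k$ frozen variables.*

*Proof.* Start with the planar program

$$\operatorname{Min}\ t\quad\text{s.t.}\quad s^2+t^2\leqslant25,\qquad(s\pm2)^2+t^2\geqslant1 .$$

Its Fritz John points are $(0,-5)$, of index $0$, and $(\pm2,1)$, of index $1$. All are nondegenerate. Take the product of $k$ copies and of the program $\operatorname{Min}\{|z'|^2:|z'|^2\leqslant1\}$ in $R^{N-2k}$, adding the objectives. The result is regular of index $k$. Its feasible set retracts onto $\Gamma^k$, where $\Gamma$ is a figure eight.

Suppose that this feasible set is homeomorphic to a set $\tilde Z$ with convex slices, and let $\pi:\tilde Z\to R^p$ be the projection. Let $\mathcal T$ be the universal covering tree of $\Gamma$. There are continuous maps $\iota:\mathcal T^k\to\tilde Z$ and $\varrho:\tilde Z\to\Gamma^k$ whose composition is the covering map.

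Choose three rays of $\mathcal T$ that meet only at their common origin, and three unit vectors $e_1,e_2,e_3\in R^2$ at angles of $120^\circ$. Map $\xi\in R^2$ to the ray $i$ for which $e_i\cdot\xi$ is largest, at a distance equal to the gap between the two largest of these three numbers. This map is continuous. The images of $\xi$ and $-\xi$ are at distance

$$\max_ie_i\cdot\xi-\min_ie_i\cdot\xi\geqslant|\xi|.$$

Let $a:R^{2k}\to\mathcal T^k$ be the product of $k$ such maps, and define the odd map

$$g(\xi)=\pi\iota a(\xi)-\pi\iota a(-\xi)\in R^p .$$

If $g(\xi)=0$, the segment from $\iota a(\xi)$ to $\iota a(-\xi)$ lies in $\tilde Z$. Apply $\varrho$ to this segment and lift the resulting path to $\mathcal T^k$, starting at $a(\xi)$. Let $G_0$ be the set of zeros $\xi$ for which the lift ends at $a(-\xi)$.

The set $G_0$ is symmetric and contains $0$. It is open and closed in $g^{-1}(0)$, because the end of the lift and the point $a(-\xi)$ are two continuous lifts of the same map. It is also bounded. Indeed, the segments in the compact set $\tilde Z$ are equicontinuous, so the lifted paths have uniformly bounded diameter.

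A small open metric neighbourhood of $G_0$ is therefore a bounded symmetric neighbourhood of $0$ in $R^{2k}$ on whose boundary $g$ has no zero. By Borsuk's theorem [4, Section 4], an odd continuous map from such a boundary to $R^p$ must vanish somewhere if $p<2k$. Hence $p\geqslant2k$. ■

Linking forces one more variable to be frozen.

THEOREM 6.3. *For every $k\geqslant0$ there is a regular program of index $k$ in $R^{2k+1}$ with $\operatorname{fr}(P)=2k+1$.*

*Proof.* Write $z=(a,t,b)\in R^k\times R\times R^k$, and put

$$g_1=(|a|^2+t^2-1)^2+|b|^2,\qquad g_2=(|b|^2+(t-1)^2-1)^2+|a|^2 .$$

Minimize $t$ subject to $(g_1-\varepsilon^2)(g_2-\varepsilon^2)\leqslant0$. For small $\varepsilon>0$, the feasible set is the union of the two disjoint tubes $Z_\nu=\{g_\nu\leqslant\varepsilon^2\}$.

The gradient of $g_1$ does not vanish on $\partial Z_1$. The Fritz John points in $Z_1$ have $a=b=0$ and $t=-\sqrt{1+\varepsilon}$ or $t=\sqrt{1-\varepsilon}$. At these points the restricted Hessian is a positive multiple of $4(t^2-1)|da|^2+2|db|^2$, so the indices are $0$ and $k$. The same holds for $Z_2$. Thus the program is regular of index $k$.

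If $k=0$, the feasible set is disconnected, and so $\operatorname{fr}(P)\geqslant1$. If $k\geqslant1$, the spheres $\{g_1=0\}$ and $\{g_2=0\}$ have linking number $\pm1$: the flat ball bounded by the first meets the second once, transversally.

Suppose that $\phi^{-1}(Z)$ had convex slices with $n\geqslant1$. The sets $\phi^{-1}(Z_1)$ and $\phi^{-1}(Z_2)$ would then have disjoint projections to $R^p$. We could translate one of them arbitrarily far in an $x$-direction without meeting the other. The linking number would be zero, a contradiction. ■

This completes the proof of Theorem 2.3.

*Remark.* For a fixed dimension $N>2k+1$ and $k\geqslant1$, our results place the largest value of $\operatorname{fr}(P)$ at $2k$ or $2k+1$. They do not decide between the two.

## 7. Global Optimality in Regular Programs

We can now extend the saddle-point characterization of [15] to every regular program. No cooperation hypothesis is needed, and the inequality holds on the whole space.

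Let $(\tilde P)$ and $\phi$ be the transform and the diffeomorphism obtained from Theorems 4.2 and 5.2. If $N\leqslant2k+1$, take $(P)$ itself, with $\theta=z$. In both cases $p\leqslant2k+1$. Put $L(z,u)=\tilde f(z)+\sum u_i\tilde f^i(z)$.

THEOREM 7.1. *Let $(P)$ be regular of index $k$, and let $z^*=(x^*,\theta^*)\in\tilde Z$. The point $\phi(z^*)$ is a global minimum of $(P)$ if and only if some smooth function $\tilde u:R^p\to R^m_+$ satisfies*

$$L(z^*,u)\leqslant L(z^*,\tilde u(\theta^*))\leqslant L(z,\tilde u(\theta))\tag{7.1}$$

*for all $z=(x,\theta)\in R^N$ and $u\in R^m_+$.*

*Proof.* (Necessity:) Let $f^*$ be the optimal value. It suffices to find $\tilde u$ with $L(z,\tilde u(\theta))\geqslant f^*$ everywhere. Setting $z=z^*$ then gives complementarity, and (7.1) follows. This requirement is convex in $\tilde u$, so by a partition of unity it is enough to meet it for $\theta$ near each given $\theta_0$.

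Suppose first that no global minimum of $(\tilde P)$ has $\theta=\theta_0$. By the last assertion of Theorem 5.2, the requirement holds automatically for $x$ outside some closed ball $B$. (If $n=0$, let $B$ be a point.) The convex system

$$\tilde f(x,\theta_0)\leqslant f^*,\qquad\tilde f^i(x,\theta_0)\leqslant0,\quad i\in\mathcal P,$$

has no solution in $B$. By the minimax theorem, $u_0(\tilde f-f^*)+\sum u_i\tilde f^i>0$ on $B\times\{\theta_0\}$ for some nonnegative weights. We may increase $u_0$ slightly and divide by it. The resulting constant multiplier works for all $\theta$ near $\theta_0$.

Suppose next that $(x_0,\theta_0)$ is a global minimum. It is a nondegenerate KKT point of index zero, with multipliers $u_i^*$. For large $\mu$, the function

$$G=\tilde f+\sum_{i\ \mathrm{active}}\big(u_i^*\tilde f^i+\mu(\tilde f^i)^2\big)$$

has zero gradient and positive definite Hessian there. Hence $G\geqslant f^*$ nearby, and $\nabla_xG=0$ has a smooth local solution $x(\theta)$.

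For active $i$, put $\tilde u_i(\theta)=u_i^*+2\mu\tilde f^i(x(\theta),\theta)$, which is positive near $\theta_0$. Put $\tilde u_i=0$ for the other indices. Then $x(\theta)$ is a critical point, and thus a global minimizer, of the convex function $x\mapsto L((x,\theta),\tilde u(\theta))$. The minimum equals $G+\mu\sum_{i\ \mathrm{active}}(\tilde f^i)^2\geqslant f^*$.

(Sufficiency:) Take $u=0$ in (7.1). For feasible $z$ we obtain $\tilde f(z^*)\leqslant L(z,\tilde u(\theta))\leqslant\tilde f(z)$. ■

## 8. Zermelo's Problem with Many Legs

In [15] the current and the heading are constant, and the heading is the frozen variable. We let the current depend on position and the steering on time.

### 8.1. The Program

Let $V:R^2\to R^2$ be a smooth current with $\|DV\|\leqslant A$ and $\|D^2V\|\leqslant B$. A voyage of duration $t\leqslant T$ consists of $L$ legs of equal duration. On the $l$th leg, the velocity relative to the water is $v_l$. Put $v(s)=v_l$ on $I_l=[(l-1)/L,\,l/L)$. In rescaled time the position satisfies

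$$q'(s)=t\,\big(V(q(s))+v(s)\big),\qquad q(0)=0 .$$

For a target disc with centre $q^*$ and radius $R$, where $0<R<|q^*|$, the program is

$$(Z_L)\qquad\operatorname{Min}\ t\quad\text{s.t.}\quad0\leqslant t\leqslant T,\quad|v_l|^2\leqslant1\ \ (l=1,\dots,L),\quad|q(1)-q^*|^2\leqslant R^2 .$$

It has $2L+1$ variables.

### 8.2. A Bound Independent of the Number of Legs

THEOREM 8.1. *Put $E=e^{AT}$ and $K=\lceil T\sqrt{BE^3}\,\rceil$, and let $L\geqslant ATE$. If $(Z_L)$ is regular, then $\operatorname{fr}(Z_L)\leqslant4K+3$. Whether or not it is regular, the same bound holds for almost every sufficiently small feasible perturbation of the kind in Corollary 2.4.*

*Proof.* By Theorem 2.3 and Corollary 2.4, it suffices to show that, for every solution of (2.1), the Hessian of the corresponding Lagrangian is positive definite on a subspace of codimension at most $2K+1$.

Feasibility gives $t>0$. Let $u_l$ be the multipliers of the speed constraints and $\nu$ that of the target. If $\nu=0$, the equations (2.1) force all multipliers to vanish. So $\nu>0$, and the solution of

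$$\lambda'=-t\,DV(q)^{\mathsf T}\lambda,\qquad\lambda(1)=2\nu\,(q(1)-q^*),$$

is nonzero. Scale the multipliers so that $\max|\lambda|=1$. Then $|\lambda|\geqslant1/E$ and $|\lambda'|\leqslant AT$. Stationarity in $v_l$ reads $2u_lv_l=-t\int_{I_l}\lambda\,ds$, and hence

$$2u_l\geqslant t\left(\frac1{EL}-\frac{AT}{2L^2}\right)\geqslant\frac t{2EL}.$$

Keep $t$ fixed and vary $v$ by a step function $h$. The first variation $\xi$ of $q$ solves $\xi'=t(DV\xi+h)$ with $\xi(0)=0$. With norms taken in $L^2(0,1)$, the Hessian form is

$$\sum_l2u_l|h_l|^2+2\nu|\xi(1)|^2+t\int_0^1\lambda\cdot D^2V[\xi,\xi]\,ds\ \geqslant\ t\left(\frac{\|h\|^2}{2E}-B\|\xi\|^2\right).$$

If $B=0$, this is already positive definite. Otherwise put $H(s)=\int_0^sh$, and impose the $2K$ linear conditions $H(i/K)=0$, $i=1,\dots,K$. Wirtinger's inequality gives $\|H\|\leqslant\|h\|/(\pi K)$. Since $\xi(s)=tH(s)+t\int_0^sDV\xi$, the inequalities of Gronwall and Young give $\|\xi\|\leqslant TE\|H\|$. Therefore $B\|\xi\|^2\leqslant\|h\|^2/(\pi^2E)$, and the form is positive definite on this subspace. ■
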